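# A Short Convergence Proof for a Three-Step Projection Method for Relaxed Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Qin, Cho and Kang for a system of three Lipschitz, relaxed cocoercive variational inequalities whose solution is fixed by an asymptotically nonexpansive mapping. When the step sizes equal the parameters of the system, the theorem is proved under its original conditions. For varying step sizes the printed statement is false. In that case we prove convergence when the target solves the system at every step, one explicit series diverges, and two of the step sequences are bounded. Examples show that none of these three requirements can be omitted.

**AMS (MOS) Subject Classification Codes:** 47H05, 47H09, 47J25

**Key Words:** System of variational inequalities; Relaxed cocoercive mapping; Projection method; Asymptotically nonexpansive mapping.

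## 1. Introduction and Preliminaries

A variational inequality can be rewritten as a fixed point equation for a metric projection, and this suggests solving it by iteration. Verma [9] and Chang, Lee and Chan [5] applied the idea to systems with relaxed cocoercive mappings. Qin, Cho and Kang [7], in the opening article of volume 41 of the *Punjab University Journal of Mathematics*, treated three such mappings together with an asymptotically nonexpansive mapping. Their main result, [7, Theorem 4], is the subject of this note.

The proof in [7] estimates each of the three stages of the algorithm separately. It then invokes a lemma on perturbed recursive inequalities, of the type used by Weng [10]. Simplifications are known for related problems. Saeidi [8] treated a single relaxed cocoercive inequality by the contraction principle, and Agarwal, Soori and O'Regan [1] shortened the final part of several convergence proofs. Neither paper covers the scheme of [7], and we know of no other proof of that theorem.

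Our proof makes one Lipschitz estimate and follows the iterate and the solution through the same three maps. It needs no lemma on sequences, and it gives explicit error bounds. It also reveals which hypotheses are needed. With arbitrary varying steps, [7, Theorem 4] is false and so cannot be proved as printed (Example 7). We prove it unchanged for fixed steps (Corollary 4) and in corrected form for varying steps (Theorem 3).

Throughout, $H$ is a real Hilbert space and $C\subset H$ is closed and convex. We assume that $C$ has at least two points, since otherwise there is nothing to prove. We use two standard facts about the metric projection $P_C$ (see [2, Chapters 3 and 4]). It is nonexpansive, and for $u\in H$ and $p\in C$,

$$p=P_Cu\iff \langle p-u,\,x-p\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

**Definition 1** (cf. [6]). A mapping $S:C\to C$ is *asymptotically nonexpansive* if there are numbers $k_n\ge0$ with $k_n\to1$ such that $S^n$ is $k_n$-Lipschitz for every $n\ge0$. Its set of fixed points is denoted by $F(S)$.

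**Definition 2** ([7]). Let $\gamma,\delta,\mu>0$. A mapping $T:C^3\to H$ is *relaxed $(\gamma,\delta)$-cocoercive and $\mu$-Lipschitz in the first variable* if, for all $u,v,w,u',v',w'\in C$, the difference $D=T(u,v,w)-T(u',v',w')$ satisfies

$$\langle D,u-u'\rangle\ge-\gamma\|D\|^2+\delta\|u-u'\|^2,\qquad \|D\|\le\mu\|u-u'\|.$$

Taking $u=u'$ shows that such a mapping depends only on its first argument; see Benhadid [3] for a critique of this definition. We therefore write $Tu$ for $T(u,v,w)$, with no loss of generality.

Let $T_1,T_2,T_3$ be such mappings. For $s,t,r>0$, let $\Omega(s,t,r)$ be the set of $(x^*,y^*,z^*)\in C^3$ such that, for all $x\in C$,

$$\begin{aligned}
\langle sT_1y^*+x^*-y^*,\,x-x^*\rangle&\ge0,\\
\langle tT_2z^*+y^*-z^*,\,x-y^*\rangle&\ge0,\\
\langle rT_3x^*+z^*-x^*,\,x-z^*\rangle&\ge0.
\end{aligned}\tag{1.2}$$

By (1.1), this system is equivalent to

$$z^*=P_C(I-rT_3)x^*,\qquad y^*=P_C(I-tT_2)z^*,\qquad x^*=P_C(I-sT_1)y^*. \tag{1.3}$$

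In [7] all three inequalities are printed with $x-x^*$. This is a misprint, since that paper identifies its system with (1.3) and works only with that form.

**Algorithm 1** ([7]). Given $x_0\in C$, $\alpha_n\in[0,1]$ and $s_n,t_n,r_n>0$, put

$$\begin{cases}
z_n=S^nP_C(I-r_nT_3)x_n,\\
y_n=S^nP_C(I-t_nT_2)z_n,\\
x_{n+1}=(1-\alpha_n)x_n+\alpha_nS^nP_C(I-s_nT_1)y_n,\qquad n\ge0.
\end{cases}$$

If $T_i$ has constants $\gamma_i,\delta_i,\mu_i$, we write

$$\theta_i(\rho)=\sqrt{1-2\rho\delta_i+(2\rho\gamma_i+\rho^2)\mu_i^2},\qquad q_n=k_n^3\,\theta_1(s_n)\,\theta_2(t_n)\,\theta_3(r_n).$$

The radicand is nonnegative, by (2.3) below. The conditions imposed in [7, Theorem 4] are

**(a)** $\sum_{n=0}^\infty\alpha_n=\infty$;

**(b)** $q_n<1$ for all $n\ge0$.

## 2. Main Results

**Theorem 3.** *For $i=1,2,3$, let $T_i:C^3\to H$ be relaxed $(\gamma_i,\delta_i)$-cocoercive and $\mu_i$-Lipschitz in the first variable. Let $S:C\to C$ be asymptotically nonexpansive. Suppose that $x^*,y^*,z^*\in F(S)$ and that $(x^*,y^*,z^*)\in\Omega(s_n,t_n,r_n)$ for every $n$. Then the sequences of Algorithm 1 satisfy*

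$$\|x_n-x^*\|\le\|x_0-x^*\|\exp\Big(-\sum_{j<n}\alpha_j(1-q_j)\Big), \tag{2.1}$$

$$\|z_n-z^*\|\le k_n\theta_3(r_n)\|x_n-x^*\|,\qquad \|y_n-y^*\|\le k_n\theta_2(t_n)\|z_n-z^*\|. \tag{2.2}$$

*In particular, $x_n\to x^*$ strongly if*

**(c)** $\sum_{n=0}^\infty\alpha_n(1-q_n)=+\infty$.

*If in addition $\{t_n\}$ and $\{r_n\}$ are bounded, then $y_n\to y^*$ and $z_n\to z^*$ strongly.*

*Proof.* For $u,v\in C$ and $\rho>0$, expanding the square and using Definition 2 gives

$$\begin{aligned}
\|u-v-\rho(T_iu-T_iv)\|^2&\le(1-2\rho\delta_i)\|u-v\|^2+(2\rho\gamma_i+\rho^2)\|T_iu-T_iv\|^2\\
&\le\theta_i(\rho)^2\|u-v\|^2.
\end{aligned}\tag{2.3}$$

Hence $S^nP_C(I-\rho T_i)$ is $k_n\theta_i(\rho)$-Lipschitz. Apply these maps in succession, with $(i,\rho)=(3,r_n),(2,t_n),(1,s_n)$. By Algorithm 1, by (1.3), and because $S$ fixes $x^*,y^*,z^*$, they send

$$x_n\mapsto z_n\mapsto y_n\mapsto w_n,\qquad x^*\mapsto z^*\mapsto y^*\mapsto x^*,$$

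where $x_{n+1}=(1-\alpha_n)x_n+\alpha_nw_n$. This proves (2.2) and $\|w_n-x^*\|\le q_n\|x_n-x^*\|$. Since $1-a\le e^{-a}$ for every real $a$,

$$\|x_{n+1}-x^*\|\le(1-\alpha_n+\alpha_nq_n)\|x_n-x^*\|\le e^{-\alpha_n(1-q_n)}\|x_n-x^*\|,$$

and (2.1) follows by induction. Under (c), the right side of (2.1) tends to $0$. If $\{t_n\}$ and $\{r_n\}$ are bounded, then so are the coefficients in (2.2). □

When the algorithm uses the parameters of the system it is meant to solve, we obtain [7, Theorem 4] with its original conditions.

**Corollary 4.** *Let $T_i$ and $S$ be as in Theorem 3. Let $(x^*,y^*,z^*)\in\Omega(s,t,r)$ with $x^*,y^*,z^*\in F(S)$, and take $(s_n,t_n,r_n)=(s,t,r)$ for all $n$. If (a) and (b) hold, then $x_n\to x^*$, $y_n\to y^*$ and $z_n\to z^*$ strongly.*

*Proof.* Since $S^0=I$ and $C$ has two points, $k_0\ge1$. Thus $q_n\to\theta_1(s)\theta_2(t)\theta_3(r)\le q_0<1$, so (a) implies (c). Apply Theorem 3. □

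**Remark 5.** The underlying mechanism is the same contraction estimate as in [7]. Inequality (2.3) is classical and appears in both [7] and [8]. Composing the stages of a system into one map is also a known device; see Ceng, Wang and Yao [4]. The simplification lies in using (2.3) once for all three stages and in dispensing with the lemma on recursive inequalities.

Theorem 3 contains everything that the argument of [7] establishes. The first display of that argument assumes that the target solves the system with parameters $(s_n,t_n,r_n)$. Its last step applies [7, Lemma 1] with $\lambda_n=\alpha_n(1-q_n)$, which requires (c). No separate argument is given there for the convergence of $y_n$ and $z_n$.

**Remark 6.** Condition (c) follows from (a) whenever $\limsup q_n<1$.

Under (b), boundedness of the steps is automatic unless some $T_i$ has the form $u\mapsto\lambda u+b$ with $\lambda>0$ and $b\in H$. Indeed, if $\theta_i(\rho)=0$, then $I-\rho T_i$ is constant by (2.3), so $T_i$ has that form. Otherwise each $\theta_i$ is continuous and positive on $[0,\infty)$ and tends to infinity, so it has a positive lower bound. Then (b) and $k_n\to1$ bound $\theta_1(s_n)$, $\theta_2(t_n)$ and $\theta_3(r_n)$, and hence bound the steps.

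We finish by showing that the hypotheses of Theorem 3 cannot be replaced by (a) and (b) alone.

**Example 7.** Let $H=C=\mathbb R$, $S=I$, $k_n=1$ and $x_0=1$. Let $T_iu=u$, with $\gamma_i=\mu_i=1$ and $\delta_i=2$. Definition 2 holds with equality, $\theta_i(\rho)=|1-\rho|$, and $(0,0,0)\in\Omega(s,t,r)$ for all $s,t,r>0$. Algorithm 1 becomes

$$z_n=(1-r_n)x_n,\qquad y_n=(1-t_n)z_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n(1-s_n)y_n.$$

(i) *Conditions (a) and (b) do not suffice for varying steps.* Take $\alpha_n=1$ and $s_n=t_n=r_n=(n+2)^{-2}$. Then (a) and (b) hold, but

$$x_n=\prod_{m=2}^{n+1}\Big(1-\frac1{m^2}\Big)^3=\Big(\frac{n+2}{2(n+1)}\Big)^3\longrightarrow\frac18\ne0.$$

This refutes [7, Theorem 4] as printed, as well as its special cases [7, Corollaries 6–8]. More generally, for any steps in $(0,1)$ and any $\alpha_n\in[0,1]$,

$$x_n=\prod_{j<n}\big(1-\alpha_j(1-q_j)\big),$$

with all factors in $(0,1]$. In this family, therefore, (c) is necessary as well as sufficient for $x_n\to0$.

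(ii) *Boundedness of $\{t_n\}$ and $\{r_n\}$ cannot be omitted.* Take $\alpha_n=1/(n+2)$ and $s_n=1$. Then $q_n=0$, conditions (a), (b) and (c) hold, and $x_n=1/(n+1)$. If $(t_n,r_n)=(2,n+2)$, then $z_n=-1$ and $y_n=1$ for all $n$. If $(t_n,r_n)=(n+2,2)$, then again $y_n=1$ for all $n$.

(iii) *The steps must be tied to the system.* Replace $T_1$ by $T_1u=u-1$, which has the same constants. Then $\Omega(s,1,1)=\{(s,0,0)\}$. Take $\alpha_n=t_n=r_n=1$ and $s_n=2$. The steps are bounded and (a), (b) and (c) hold, but $x_n=2$ for all $n\ge1$. So the algorithm does not converge to the solution $(1,0,0)$ of the system with parameters $(1,1,1)$.
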